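# Root and Bound Activity in Multivariable Stabilization with Coefficient Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $BA^{-1}$ be a real strictly proper transfer matrix with $m$ inputs and $p$ outputs, with $\det A$ monic of degree $n$. Consider controllers $X^{-1}Y$, where $X$ is monic of degree $d$, $\deg Y\le d$ and $n\ge m+p(d+1)$. We minimize the root radius of the closed loop polynomial $\det(XA+YB)$ subject to entrywise bounds on the controller coefficients. Suppose that the set of minimizers is nonempty and bounded, as it always is when the bounds are finite. We prove that at some minimizer the *root activity* (the number of roots of maximal modulus) and the *bound activity* (the number of coefficients on a bound) sum to at least $(m+p)(d+1)$. This follows from a stronger inequality that also restricts the positions of the active bounds. The case $m=p=1$ contains the theorem of Eaton, Grundel, Gürbüzbalaban and Overton, whose proof needs the closed loop polynomial to be affine in the controller. For all $m\le p$ and all $d$, we show that the constant cannot be increased, by constructing a plant whose unique unconstrained optimal controller has root activity exactly $(m+p)(d+1)$.

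**Keywords:** Polynomial optimization, multivariable systems, output feedback, root radius

## 1. INTRODUCTION

Let $A$ and $B$ be real polynomial matrices of sizes $m\times m$ and $p\times m$, with $\det A$ monic of degree $n$ and $BA^{-1}$ strictly proper. A controller of degree $d$ for this plant is a fraction $X^{-1}Y$, where
$$X=z^dI+X_{d-1}z^{d-1}+\cdots+X_0,\qquad Y=Y_dz^d+\cdots+Y_0$$
are real, of sizes $m\times m$ and $m\times p$. The closed loop poles are the roots of
$$\chi=\det(XA+YB),$$
a monic polynomial of degree $n+md$. Write $\rho(\chi)$ for its *root radius*, the largest modulus of a root. We want to make $\rho(\chi)$ as small as possible, and in particular less than one, while each controller coefficient stays in a prescribed interval.

For a reduced scalar plant and $d\le n-2$, Eaton et al. (2015, Theorem 1) showed that at some optimal controller the roots of maximal modulus and the coefficients on a bound together number at least $2d+2$. This is one more than the number of design variables. Their argument builds on a theorem for affine families of polynomials (Eaton et al., 2017). The related results of Blondel et al. (2012) and Debus et al. (2024), which limit the number of distinct roots, also concern affine families.

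When $m,p\ge2$, the polynomial $\chi$ is in general not affine in the controller, and we know of no earlier theorem on root and bound activity for this case. We prove one in the next section, with $2d+2$ replaced by $(m+p)(d+1)$, assuming that $n\ge m+p(d+1)$ and that the set of minimizers is nonempty and bounded. Section 3 shows that this constant is best possible whenever $m\le p$. Thus the scalar rule, one more than the number of variables, is false for multivariable plants.

## 2. A THEOREM ON MULTIVARIABLE ACTIVITY

Collect the design variables in the matrix
$$K=[X_0,\dots,X_{d-1},Y_0,\dots,Y_d]\in\mathbb R^{m\times q},\qquad q=md+p(d+1),$$
and note that $m+q=(m+p)(d+1)$. The feasible set is the box
$$\mathcal K=\{K: L_{ij}\le K_{ij}\le U_{ij}\},\qquad -\infty\le L_{ij}<U_{ij}\le\infty .$$
A root of $\chi$ is *active* if its modulus is $\rho(\chi)$. Let $n_A$ be the number of active roots, with multiplicity, and let $n_B$ be the number of entries of $K$ that equal one of their bounds. A *free block* of $K$ is a product $I\times J$ of nonempty sets of row and column indices in which no entry is on a bound.

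**Theorem 1.** *Let $n\ge m+p(d+1)$, and suppose that the set of global minimizers of*
$$\min_{K\in\mathcal K}\ \rho\big(\det(XA+YB)\big)\tag{1}$$
*is nonempty and bounded. Then some global minimizer satisfies*
$$n_A\ge |I|+|J|\quad\text{for every free block } I\times J,\tag{2}$$
*and consequently*
$$n_A+n_B\ge (m+p)(d+1),\qquad m\,n_A+n_B\ge mq+m.\tag{3}$$
*Every strict local minimizer also satisfies (2) and (3), with no assumption on the set of global minimizers.*

The assumption on the minimizers holds for every plant, coprime or not, when the bounds are finite. With infinite bounds some assumption is needed, as the case $B=0$, $d=0$ shows.

The assumption also holds, for arbitrary bounds, in the setting of Eaton et al. (2015). There $m=p=1$, the degree condition reads $d\le n-2$, and $A,B$ are coprime. The affine map $K\mapsto\chi$ is then injective, so the sublevel sets in (1) are compact. Both inequalities in (3) become $n_A+n_B\ge 2d+2$.

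We derive Theorem 1 from a statement about matrices. Let $F,G,H$ be real matrices of sizes $\nu\times\nu$, $\nu\times m$ and $q\times\nu$, where $m,q\ge1$ are now arbitrary. Let $f(K)$ be the spectral radius of $F+GKH$, and define $n_A$ from its characteristic polynomial. A nonempty compact set $\Sigma\subset\mathcal K$ is an *isolated minimizing set with value $r$* if $f=r$ on $\Sigma$ and $f>r$ at all other points of some neighborhood of $\Sigma$ in $\mathcal K$.

**Theorem 2.** *Every isolated minimizing set with value $r>0$ contains a point satisfying (2).*

The proof uses three lemmas. Consider a real triple $(M,G,H)$ of order $k$ with $m$ inputs and $q$ outputs, so that $M$ is $k\times k$. Call it *coupled* if
$$v^TH(zI-M)^{-1}Gu\not\equiv0\quad\text{for all nonzero } u\in\mathbb R^m,\ v\in\mathbb R^q .$$
A *multiplier* for the triple is a real matrix $\Lambda\neq0$ with $\Lambda M=M\Lambda$ and $H\Lambda G=0$. Both notions are preserved on passing to the transposed triple $(M^T,H^T,G^T)$.

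The first lemma is a dimension count of the kind used for pole assignment by Kimura (1975) and Davison and Wang (1975).

**Lemma 1.** *For a coupled triple, either $k\ge m+q-1$, or else $k=m+q-2$, both $m$ and $q$ are even, and $M$ has no real eigenvalue.*

*Proof.* Suppose that $M$ has a real invariant subspace $\mathcal S$ whose dimension lies in the interval
$$[\max(0,k-m+1),\ \min(k,q-1)].$$
Then there are nonzero $u,v$ with $Gu\in\mathcal S$ and $v^TH\mathcal S=0$, so the triple is not coupled.

If $k\le m+q-2$, the interval is nonempty. Reordering a real Schur form gives invariant subspaces of every even dimension up to $k$, and of every dimension up to $k$ if $M$ has a real eigenvalue. Hence $M$ has no real eigenvalue, $k$ is even, and the interval is a single odd integer. Since $0$ and $k$ are even, that integer is $k-m+1=q-1$. The conclusion follows. ∎

**Lemma 2.** *Suppose that a coupled triple of order $k\le m+q-1$ has a multiplier. Then $k=m+q-1$, both $m$ and $q$ are even, and $M$ has exactly one real eigenvalue. This eigenvalue is simple, and it is uncontrollable or unobservable.*

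*Proof.* Let the multiplier $\Lambda$ have rank $s\ge1$, and put
$$m_0=m-\operatorname{rank}\Lambda G,\qquad q_0=q-\operatorname{rank}H\Lambda .$$
Since $H\Lambda G=0$, the Frobenius rank inequality gives $\operatorname{rank}\Lambda G+\operatorname{rank}H\Lambda\le s$. Thus
$$0\le k-s\le m+q-1-s\le m_0+q_0-1.\tag{4}$$
After transposing if necessary, we may assume $m_0\ge1$.

Restrict the state to the invariant subspace $\ker\Lambda$ and the input to $\ker\Lambda G$. This gives a coupled triple of order $k-s$ with $m_0$ inputs and $q$ outputs. By Lemma 1 and (4), either $q_0=q$, or $q_0=q-1$ and $q$ is even. In the second case $q_0$ is odd, hence positive, and we can apply the same argument to the transposed triple. The exceptional case of Lemma 1 is then excluded by parity, so $m_0=m$.

We have shown that $\Lambda G=0$ or $H\Lambda=0$. Transposing again if necessary, assume $\Lambda G=0$. The restriction to $\ker\Lambda$ now has $m$ inputs, $q$ outputs and order $k-s\le m+q-2$. Lemma 1 forces $s=1$ and $k=m+q-1$. It also shows that $m$ and $q$ are even and that $M$ has no real eigenvalue on $\ker\Lambda$.

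Thus $\ker\Lambda$ is an invariant hyperplane containing the range of $G$. Its normal is a left eigenvector for the remaining eigenvalue, which is therefore real, simple and uncontrollable. ∎

The third lemma is the usual transversality argument for similarity orbits (Arnold, 1971).

**Lemma 3.** *Let $M=\operatorname{diag}(M_1,M_2)$, where the blocks have disjoint spectra, and partition $G$ and $H$ accordingly. Suppose that $(M_1,G_1,H_1)$ has no multiplier. Then for each real $Z$ near $M_1$ there is a real $\Delta$ such that $M+G\Delta H$ is similar to a block triangular matrix with diagonal blocks $Z$ and $Z'$, where $\Delta\to0$ and $Z'\to M_2$ as $Z\to M_1$.*

*Proof.* Let $S=\begin{bmatrix}S_1&0\\S_2&0\end{bmatrix}$. Map $(\Delta,S_1,S_2)$ to the first block column of $(I+S)^{-1}(M+G\Delta H)(I+S)$. The derivative of this map at zero is
$$\begin{bmatrix}G_1\Delta H_1+M_1S_1-S_1M_1\\ G_2\Delta H_1+M_2S_2-S_2M_1\end{bmatrix}.$$
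The first component is onto, because a nonzero matrix annihilating its range under the trace pairing would be a multiplier. The second can be given any value by the choice of $S_2$, because the spectra are disjoint. So the map is a submersion at zero, and small $(\Delta,S_1,S_2)$ produce the block column $\begin{bmatrix}Z\\0\end{bmatrix}$. ∎

*Proof of Theorem 2.* The integers $n_A$ and $n_B$ are upper semicontinuous on $\Sigma$. Hence the subset of $\Sigma$ on which $n_A+n_B$ is largest is compact, and both integers are locally constant on it. The sum of the active eigenvalues is therefore continuous on this subset. Choose $K_*$ in the subset to maximize that sum.

Suppose that $K_*$ has a free block $I\times J$ with $n_A\le|I|+|J|-1$. Put $M=F+GK_*H$. We will vary only the entries in this block, so from now on we keep only the columns of $G$ indexed by $I$ and the rows of $H$ indexed by $J$. After a real change of basis, $M=\operatorname{diag}(M_1,M_2)$, where $M_1$ carries exactly the active eigenvalues. The block $M_2$ may be empty.

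We first show that $(M_1,G_1,H_1)$ is coupled, by applying the continuation idea of Eaton et al. (2015) along a line of rank one. If it is not coupled, take nonzero $u,v$ with $v^TH_1(zI-M_1)^{-1}G_1u\equiv0$. Let $K_t$ be obtained by adding $tuv^T$ to the block of $K_*$. The determinant formula for a rank one update gives
$$\det(zI-M-tGuv^TH)=\det(zI-M_1)\,\det(zI-M_2-tG_2uv^TH_2).$$
Consider the connected component of $0$ in $\{t\ge0:K_t\in\mathcal K,\ f(K_t)\le r\}$. The set $\Sigma$ is open and closed in $\{K\in\mathcal K:f(K)\le r\}$, so $K_t\in\Sigma$ throughout this component. As $\Sigma$ is bounded, the component is a compact interval $[0,t_*]$.

At $t_*$, either the second determinant has a root of modulus $r$ or an entry of the block is on a bound, since otherwise $t$ could be increased. All the original active eigenvalues and active bounds are still present. This contradicts the maximality of $n_A+n_B$, so the triple is coupled.

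Next, $(M_1,G_1,H_1)$ has a multiplier. Otherwise, since $r>0$ and the block is free, Lemma 3 with $Z=(1-\varepsilon)M_1$ would give feasible points arbitrarily near $K_*$ with $f<r$.

Lemma 2 now allows us to write $M_1=\operatorname{diag}(\xi,M_c)$. Here $\xi$ is a real eigenvalue that is uncontrollable or unobservable, and $M_c$ has order $|I|+|J|-2\ge2$ and no real eigenvalue. In particular, $\xi$ is an eigenvalue of $M+G\Delta H$ for every $\Delta$. Deleting this mode leaves the transfer function unchanged, so the triple belonging to $M_c$ is coupled. Its order is less than $|I|+|J|-1$, so by Lemma 2 it has no multiplier.

In a real Schur form of $M_c$, take a diagonal block with eigenvalues $re^{\pm i\theta}$, $0<\theta<\pi$, and perturb it so that $\theta$ decreases slightly. This gives a real matrix $Z$ near $M_c$, with all eigenvalues of modulus $r$ and with larger trace. Apply Lemma 3 to the blocks $M_c$ and $\operatorname{diag}(\xi,M_2)$. We obtain a feasible point near $K_*$ whose eigenvalues are those of $Z$, the number $\xi$, and numbers of modulus less than $r$.

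This point lies in $\Sigma$. It has the same values of $n_A$ and $n_B$ as $K_*$, and a larger sum of active eigenvalues. This contradicts the choice of $K_*$. ∎

*Proof of Theorem 1.* Write $XA+YB=z^dA+KV$, where $V$ is formed by stacking the blocks $z^iA$ for $0\le i<d$ and $z^iB$ for $0\le i\le d$. The matrix $-V(z^dA)^{-1}$ is strictly proper. The characteristic polynomial of a minimal realization of a matrix fraction divides the determinant of its denominator (Kailath, 1980, Chapter 6). After appending decoupled states, we therefore have a realization $(F,G,H)$ of $-V(z^dA)^{-1}$ with $\det(zI-F)=\det(z^dA)$. Then
$$\det(zI-F-GKH)=\det(z^dA)\det\big(I+KV(z^dA)^{-1}\big)=\chi .$$

A nonempty bounded set of all global minimizers is an isolated minimizing set. So is a single strict local minimizer. If the value is positive, Theorem 2 gives (2). If the value is zero, then $n_A=n+md\ge m+q$, and (2) again holds.

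It remains to deduce (3). If every entry is on a bound, then $n_A+n_B\ge1+mq\ge m+q$. Otherwise fix an entry $(i,j)$ that is not on a bound. For each entry on a bound, delete its row if that row is not $i$, and delete its column otherwise. What remains is a free block containing $(i,j)$, with $|I|+|J|\ge m+q-n_B$. This proves the first inequality.

For the second, (2) with $|I|=1$ shows that each row has at most $n_A-1$ entries off their bounds. Hence $n_B\ge m(q+1-n_A)$. ∎

For scalar plants, strictness of the local minimizer can be dispensed with when no bound is active and the controller is reduced.

**Proposition 1.** *Let $m=p=1$, let $A,B$ be coprime, and let $d\le n-2$. Every local minimizer of (1) with $n_B=0$ and with $X,Y$ coprime has $n_A\ge2d+2$.*

*Proof.* Suppose $n_A\le 2d+1$. Since $\deg\chi\ge2d+2$, we have $\rho(\chi)>0$. Let $g$ be the real monic factor of $\chi$ formed from the active roots. Choose a complex divisor $\tilde g$ of $\chi$, of degree $2d+1$, that is a multiple of $g$.

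Let $x,y$ be complex polynomials with $\deg x<d$ and $\deg y\le d$, and suppose that $\tilde g$ divides $e=Ax+By$. The identities
$$A(Xy-Yx)=y\chi-Ye,\qquad B(Xy-Yx)=Xe-x\chi$$
and the coprimeness of $A,B$ show that $\tilde g$ divides $Xy-Yx$. This polynomial has degree at most $2d$, so it is zero. Then $X$ divides $x$, and hence $x=y=0$.

By dimension, the map $(x,y)\mapsto Ax+By$ is bijective modulo $\tilde g$. It is therefore onto modulo $g$, and taking real parts shows that this also holds over the reals.

Let $g_\varepsilon$ be monic, with the roots of $g$ multiplied by $1-\varepsilon$. Surjectivity persists modulo $g_\varepsilon$, with a bounded right inverse, and the remainder of $\chi$ modulo $g_\varepsilon$ tends to zero with $\varepsilon$. So there are real $(x,y)\to0$ such that $g_\varepsilon$ divides $\chi+Ax+By$. The other roots tend to the inactive roots of $\chi$. The radius therefore decreases, a contradiction. ∎

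## 3. EXAMPLES

We now construct plants for which the first inequality in (3) is an equality.

**Theorem 3.** *Let $1\le m\le p$ and $d\ge0$, and put $N=(m+p)(d+1)$. There are right coprime $A,B$ as in Section 1, with $n\ge m+p(d+1)$, for which problem (1) without bounds has a unique global minimizer $K_*$. Its closed loop polynomial has radius one and exactly $N$ active roots, all simple.*

The same $K_*$ is then the unique minimizer over any box containing it in its interior, and $n_A+n_B=N$.

*Proof.* We choose the controller first and then build the plant from its closed loop transfer matrix.

*Step 1: the controller.* Choose monic polynomials $h_1,\dots,h_m$ of degree $d$ whose $md$ roots are distinct points of $(0,1)$, and put $h=h_1\cdots h_m$. Let $x_i$ be the monic polynomial whose roots are the $p$th powers of the roots of $h_i$, and set $X_*=\operatorname{diag}(x_i)$.

The quotient $x_i(t^p)/h_i(t)$ is a polynomial of degree $(p-1)d$. Grouping its exponents modulo $p$ defines a real matrix $Y_*$ of degree at most $d$ by
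$$\frac{x_i(t^p)}{h_i(t)}+\sum_{l=1}^p (Y_*)_{il}(t^p)\,t^{l-1}=0 .$$
Put $W_*=[X_*\ \ Y_*]$, with coefficient matrix $K_*$, and define
$$\beta(s)=(1,s,\dots,s^{m-1})^T,\qquad \hat\gamma(t)=(1,t,\dots,t^{p-1})^T,\qquad S=\begin{bmatrix}-X_*^{-1}Y_*\\ I_p\end{bmatrix}.$$
Then $W_*S=0$, and
$$\gamma(t):=S(t^p)\hat\gamma(t)=\big(1/h_1(t),\dots,1/h_m(t),1,t,\dots,t^{p-1}\big)^T .$$

Write an arbitrary controller as $W=[X\ \ Y]=W_*+E$. The perturbations $E$ form a real vector space of dimension $mq$, on which we fix a norm. Define the real polynomial
$$\kappa_E(s,t)=h(t)\,\beta(s)^TE(t^p)\gamma(t).$$
It has degree at most $m-1$ in $s$ and at most $q-1$ in $t$, so its total degree is at most $N-2$.

The linear map $E\mapsto\kappa_E$ is injective. Indeed, $\kappa_E=0$ gives $E(t^p)\gamma(t)=0$. Inspecting the poles shows that, for $i\le m$, column $i$ of $E$ vanishes at the $d$ roots of $x_i$. This column has degree less than $d$, so it is zero. Grouping exponents modulo $p$ then shows that the other columns are zero.

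*Step 2: a positive quadratic form.* Choose distinct points $\tau_1,\dots,\tau_N$ on the unit circle, closed under conjugation, with $|\arg\tau_j|<\pi/p$. The numbers $\lambda_j=\tau_j^p$ are distinct, and they will be the active roots. Put
$$w_j=\prod_{l\ne j}(\tau_j-\tau_l)^{-1},\qquad \varphi_j(E)=w_j\,\kappa_E(\tau_j,\tau_j).$$
Since $\kappa_E(t,t)$ has degree at most $N-2$, Lagrange interpolation gives
$$\sum_j\varphi_j=0.\tag{5}$$
Let $\mathcal V=\{E:\operatorname{Re}\varphi_j(E)=0\text{ for all }j\}$. For each $p$th root of unity $\omega$, fix a square root $\eta_\omega$ and put
$$\Gamma_{j\omega}(E)=\kappa_E(\tau_j,\omega\tau_j)\,\kappa_E(\omega\tau_j,\tau_j).$$
Consider the real quadratic form
$$\Omega(E)=\sum_{\omega\ne1}\int_0^1|\kappa_E(\sigma\bar\eta_\omega,\sigma\eta_\omega)|^2\,d\sigma-\sum_j\varphi_j(E)^2 .$$

This form is positive definite on $\mathcal V$. On that subspace $-\varphi_j^2=|\varphi_j|^2$, so $\Omega\ge0$. If $E\in\mathcal V$ and $\Omega(E)=0$, then $\kappa_E(\omega t,t)\equiv0$ for every $\omega$, including $\omega=1$. For $t\neq0$, the polynomial $\kappa_E(\cdot,t)$ then has $p$ distinct roots and degree at most $m-1<p$. Hence $\kappa_E=0$ and $E=0$. This is the only place where we use $m\le p$.

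We next show that there are complex constants $\alpha_{j\omega}$ with
$$\Omega=\sum_{j,\omega}\alpha_{j\omega}\Gamma_{j\omega}.\tag{6}$$
First, $\varphi_j^2=w_j^2\Gamma_{j1}$. For $\omega\ne1$, the polynomial $\kappa_E(t,\omega t)\kappa_E(\omega t,t)$ has degree at most $2N-4$. It takes the values $\Gamma_{j\omega}$ and $\Gamma_{j\bar\omega}$ at the $2N$ distinct points $\tau_j$ and $\bar\omega\tau_j$. At $t=\sigma\bar\eta_\omega$ it equals the integrand in $\Omega$. Interpolating and integrating proves (6).

By averaging (6) with its conjugate, we may assume that conjugating both $\tau_j$ and $\omega$ conjugates $\alpha_{j\omega}$.

(For $d=0$, the common kernel of the $\varphi_j$ consists of the gain matrices whose antidiagonal sums vanish. Johnston (2013) proved a closely related positivity property of that subspace, which suggested this step.)

*Step 3: the plant.* Let $c>0$ be a constant, to be fixed in Step 5, and put
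$$R_j=\lambda_jw_jh(\tau_j)\,\hat\gamma(\tau_j)\beta(\tau_j)^T,\qquad C_j=\frac c{w_j}\sum_\omega\alpha_{j\omega}\,h(\omega\tau_j)\,\hat\gamma(\omega\tau_j)\beta(\omega\tau_j)^T .$$
Let $\psi(z)=\prod_j(z-\lambda_j)$, $k=(m+1)d$ and $\mu=(k+1)mp+d$. By Hermite interpolation there is a $p\times m$ polynomial matrix $\Pi$ of degree less than $2N$ such that
$$Q_0:=\frac{\Pi}{z^{\mu+N}\psi}=\frac{R_j}{z-\lambda_j}+C_j+O(z-\lambda_j)\quad\text{near each }\lambda_j .$$
The matrix $\Pi$ is real, because the data are symmetric under conjugation.

Let $\Theta$ be a $p\times m$ matrix whose entries are the monomials $z^{-(k+1)i}$, $0\le i<mp$, in any order. For small $\varepsilon>0$, set
$$Q_1=z^{-\mu-2N}\psi^2\,\Theta,\qquad Q=Q_0+\varepsilon^{-1}Q_1,$$
$$T_*=\begin{bmatrix}X_*^{-1}\\0\end{bmatrix},\qquad T=T_*+SQ .$$
Then $Q=O(z^{-\mu})$ at infinity, $T$ is proper, and $W_*T=I$. At $\lambda_j$, the matrix $T$ has a simple pole with rank one residue $g_j\beta_j^T$, where
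$$\beta_j=\beta(\tau_j),\qquad g_j=\lambda_jw_jh(\tau_j)\gamma(\tau_j).$$
All its other poles lie in $[0,1)$.

Define $A$ and $B$ by a real right coprime factorization $T=\begin{bmatrix}A\\B\end{bmatrix}\Xi^{-1}$ with $\chi_*=\det\Xi$ monic. Then $\chi_*$ is the characteristic polynomial of a minimal realization of $T$ (Kailath, 1980, Chapter 6). So it has the simple roots $\lambda_1,\dots,\lambda_N$, and its other roots lie in $[0,1)$. Its degree is bounded independently of $\varepsilon$, since the entries of $T$ have a fixed common denominator.

From $W_*T=I$ we get $X_*A+Y_*B=\Xi$. Any common right divisor of $A$ and $B$ thus divides $\Xi$, so $A,B$ are right coprime. Moreover,
$$A=X_*^{-1}(I-Y_*Q)\Xi,\qquad BA^{-1}=Q(I-Y_*Q)^{-1}X_* .$$
Since $\mu>d$, the plant is strictly proper and $\det A$ is monic, of degree
$$n=\deg\chi_*-md\ge N-md=m+p(d+1).$$
The closed loop polynomial of any controller $W$ is
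$$\chi=\chi_*\det(WT)=\chi_*\det(I+ET).\tag{7}$$

It remains to show that, for suitable $c$ and $\varepsilon$, the inequality $\rho(\chi)\le1$ forces $E=0$. In the estimates below, constants may depend on $c$ and on which Laurent coefficient is considered. They do not depend on $\varepsilon$ or $W$.

*Step 4: if $\rho(\chi)\le1$, then $\|E\|=O(\varepsilon)$.* Put
$$D=ES=Y-XX_*^{-1}Y_*,$$
$$P=X_*\operatorname{adj}(X)D=X_*\operatorname{adj}(X)Y-(\det X)Y_* .$$
The matrix $P$ is polynomial, of degree at most $k$. We have $WT=XX_*^{-1}+DQ$, and $DQ$ has degree at most $d-\mu$ at infinity. Expanding the determinant gives
$$\det X_*\,\det(WT)=\det X+\operatorname{tr}(PQ)+(\text{powers } z^e \text{ with } e\le k+d-2\mu).\tag{8}$$

By (7), $\det(WT)$ is a ratio of monic polynomials of the same bounded degree, with all roots in the closed unit disk. So each Laurent coefficient at infinity of the left side of (8) is $O(1)$. Since $\operatorname{tr}(PQ)$ has degree at most $k-\mu<0$, the coefficients of $\det X$ are $O(1)$. The same holds for the $(k+1)mp$ coefficients of $\operatorname{tr}(PQ)$ with exponents
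$$k+d-2\mu<e\le k-\mu .$$

These coefficients of $z^{-\mu}\operatorname{tr}(P\Theta)$ are exactly the coefficients of the entries of $P$. Multiplication by $z^{-2N}\psi^2=1+O(1/z)$ acts on them by an invertible triangular matrix. Since $Q=Q_0+\varepsilon^{-1}Q_1$, it follows that
$$\varepsilon^{-1}\|P\|=O(1+\|P\|).$$
Hence $\|P\|=O(\varepsilon)$ for small $\varepsilon$.

Now $X^{-1}D=X_*^{-1}P/\det X$, and $\det X$ is monic with bounded coefficients. So each Laurent coefficient of $X^{-1}D$ is $O(\varepsilon)$, and each Laurent coefficient of $D$ is $O(\varepsilon(1+\|E\|))$.

The linear map $E\mapsto D$ is injective by Step 1, because $D(t^p)\hat\gamma(t)=E(t^p)\gamma(t)$. Thus finitely many Laurent coefficients of $D$ determine $E$. We conclude that $\|E\|=O(\varepsilon(1+\|E\|))$, and so $\|E\|=O(\varepsilon)$.

*Step 5: the active roots to second order.* Let $E\neq0$ satisfy the estimate of Step 4. Write $T=g_j\beta_j^T/(z-\lambda_j)+T_j$. Since $Q_1$ has a double zero at $\lambda_j$,
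$$T_j(\lambda_j)=T_*(\lambda_j)+S'(\lambda_j)R_j+S(\lambda_j)C_j .$$
Fix $c'$ larger than the norms of all the functionals $\varphi_j$. On the disk $|z-\lambda_j|\le c'\|E\|$ we have $\varepsilon^{-1}Q_1=O(\varepsilon^{-1}\|E\|^2)=O(\|E\|)$. Hence $T_j(z)=T_j(\lambda_j)+O(\|E\|)$ there. On this disk, (7) becomes
$$\chi=\frac{\chi_*}{z-\lambda_j}\,\det(I+ET_j)\,\Big(z-\lambda_j+\beta_j^T(I+ET_j)^{-1}Eg_j\Big).$$

Since $\beta_j^TE(\lambda_j)g_j=\lambda_j\varphi_j(E)$, Rouché's theorem shows that the last factor has a zero $\lambda_j(1+\delta_j)$ in the disk when $\varepsilon$ is small. Expanding that factor gives
$$\delta_j=-\varphi_j(E)+\varphi_j(E)\,\beta_j^TE'(\lambda_j)g_j+\lambda_j^{-1}\beta_j^TE(\lambda_j)T_j(\lambda_j)E(\lambda_j)g_j+O(\|E\|^3),$$
where $E'=dE/dz$.

Because $S(\lambda_j)\hat\gamma(\omega\tau_j)=\gamma(\omega\tau_j)$, the term $S(\lambda_j)C_j$ of $T_j(\lambda_j)$ contributes exactly $c\sum_\omega\alpha_{j\omega}\Gamma_{j\omega}(E)$ to $\delta_j$. By (5) and (6),
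$$\sum_j\operatorname{Re}\delta_j=\Psi(E)+c\,\Omega(E)+O(\|E\|^3),\tag{9}$$
where $\Psi$ is a real quadratic form that depends on neither $c$ nor $\varepsilon$. By Step 2, we can fix $c$ so that $\Psi+c\Omega$ is positive definite on $\mathcal V$.

Suppose that, along a sequence $\varepsilon\to0$, there are perturbations $E\ne0$ with $\rho(\chi)\le1$. Then $E\to0$ by Step 4, and we may assume that $E/\|E\|$ converges to a unit vector $E_\infty$.

From $|1+\delta_j|\le1$ we get $\operatorname{Re}\delta_j\le0$. Dividing by $\|E\|$ and passing to the limit gives $\operatorname{Re}\varphi_j(E_\infty)\ge0$ for all $j$. By (5), $E_\infty\in\mathcal V$. Dividing (9) by $\|E\|^2$ gives $(\Psi+c\Omega)(E_\infty)\le0$, a contradiction.

Hence, for all small $\varepsilon$, every controller other than $W_*$ has $\rho(\chi)>1$. ∎

These examples survive perturbation of the plant. Fix a finite box with $K_*$ in its interior, and perturb a minimal realization of the plant slightly. By compactness and continuity, all global minimizers stay near $K_*$. They therefore have $n_B=0$ and $n_A\le N$. So the constant in (3) cannot be increased by restricting attention to generic plants.

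Table 1 compares the exact constant with two other counts. The polynomial $\chi$ is affine in any single row or column of $K$, and the affine count for such a subproblem is at most $\max(m,q)+1$. Counting all the variables, as in the scalar case, would suggest $mq+1$.

**Table 1.** The exact constant and two parameter counts

| $m$ | $p$ | $d$ | $\max(m,q)+1$ | $(m+p)(d+1)$ | $mq+1$ |
|---|---|---|---|---|---|
| 1 | 1 | $d$ | $2d+2$ | $2d+2$ | $2d+2$ |
| 2 | 2 | 0 | 3 | 4 | 5 |
| 3 | 3 | 1 | 10 | 12 | 28 |
| 10 | 10 | 0 | 11 | 20 | 101 |

## 4. CONCLUSIONS

Theorem 1 extends the root and bound activity property from scalar plants to plants with any number of inputs and outputs, provided that $n\ge m+p(d+1)$ and the set of minimizers is nonempty and bounded. It also covers every strict local minimizer, and it restricts where the active bounds can lie. Theorem 3 shows that the constant $(m+p)(d+1)$ is exact for $m\le p$. In particular, the scalar constant $2d+2$ is exact for every $d$.

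For $m>p$, transposition gives the same exact constant for controllers written as right fractions with a $p\times p$ denominator. We have not determined the best constant for left fractions when $m>p$ and $d\ge1$. Two further questions remain open. One is whether, for coprime plants without bounds, the boundedness of the set of minimizers can be replaced by a rank condition on the plant. The other is which patterns of active bounds allowed by (2) actually occur at unique minimizers.

## REFERENCES

Arnold, V.I. (1971). On matrices depending on parameters. *Russian Mathematical Surveys*, 26(2), 29–43.

Blondel, V., Gürbüzbalaban, M., Megretski, A., and Overton, M. (2012). Explicit solutions for root optimization of a polynomial family with one affine constraint. *IEEE Transactions on Automatic Control*, 57(12), 3078–3089.

Davison, E.J. and Wang, S.H. (1975). On pole assignment in linear multivariable systems using output feedback. *IEEE Transactions on Automatic Control*, 20(4), 516–518.

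Debus, S., Riener, C., and Schabert, R. (2024). Slices of stable polynomials and connections to the Grace-Walsh-Szegő theorem. arXiv:2402.05905.

Eaton, J., Grundel, S., Gürbüzbalaban, M., and Overton, M. (2015). Polynomial stabilization with bounds on the controller coefficients. In *Proceedings of the IFAC Symposium on Robust Control Design (ROCOND 2015)*.

Eaton, J., Grundel, S., Gürbüzbalaban, M., and Overton, M. (2017). Polynomial root radius optimization with affine constraints. *Mathematical Programming*, 165, 509–528.

Johnston, N. (2013). Non-positive partial transpose subspaces can be as large as any entangled subspace. arXiv:1305.0257.

Kailath, T. (1980). *Linear Systems*. Prentice-Hall.

Kimura, H. (1975). Pole assignment by gain output feedback. *IEEE Transactions on Automatic Control*, 20(4), 509–516.
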